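# A Direct Proof that Sparse Non-Negative Solutions are Unique

Claude

*Autonomous unpublished manuscript*

***Abstract*—Bruckstein, Elad and Zibulevsky proved that a non-negative linear system with a sparse enough non-negative solution has no other non-negative solution. Their proof passes through a null-space estimate and an optimality theorem for Basis Pursuit. We prove their theorem, with the same hypotheses and the same bound, by one substitution and one inner product. The substitution turns a second solution into a way of writing the sum of the active columns without using one of them. The inner product with that column gives the bound. The same argument permits singular preconditioners, and for non-negative matrices of small coherence it nearly doubles the bound.**

## I. Introduction

This paper concerns the system $\mathbf{Ax}=\mathbf{b}$, $\mathbf{x}\ge 0$, where $\mathbf{A}\in\mathbb{R}^{n\times k}$ is non-negative and typically $k>n$. Although there are fewer equations than unknowns, the sign constraint may leave just one solution. The main result of Bruckstein, Elad and Zibulevsky [1, Theorem 2], which also appears in [2], says that this happens whenever some solution has fewer than $\frac12(1+1/\rho)$ non-zeros. Here $\rho$ is the one-sided coherence of the normalized matrix.

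No objective function appears in this statement. Does its proof need one? The proof in [1] first bounds the entries of null vectors. It then shows that a sparse solution uniquely minimizes each penalty in a concave family, extending the Basis Pursuit analysis of [4], [7]. Finally, it observes that one such penalty, the $\ell_1$-norm, is constant on the feasible set.

Uniqueness has also been characterized through neighborly polytopes and through the signs of null vectors [6], [9], [12]. The second viewpoint gives the shortest proof we know how to assemble from the literature. It has three steps:

1. The triangle inequality and a rearrangement give $|\delta_i|\le\frac{\rho}{1+\rho}\|\delta\|_1$ for every null vector $\delta$.
2. Summation gives the null-space property: a non-zero null vector has less than half of its $\ell_1$-mass on the support of the sparse solution.
3. Splitting the difference of two solutions into its positive and negative parts shows that at least half of its mass lies on that support.

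The first two steps amount to the coherence theorem for Basis Pursuit with arbitrary signs. Non-negativity enters only in the third.

In this work we use non-negativity at the start, and none of these steps is then needed. We keep only the idea of examining one row of the Gram matrix. The proof has no lemma, no optimization problem and no $\ell_1$ estimate.

Section II contains the complete proof. Section III, which that proof does not use, draws some stronger conclusions from the same argument and shows that it can succeed where the null-space property fails. Section IV concludes.

## II. Non-Negative Systems: A Direct Proof

We use the normalization of [1], [2]. Suppose that $\mathbf{h}^T\mathbf{A}$ has positive entries for some $\mathbf{h}$. If $\mathbf{A}$ is non-negative and has no zero column, the all-ones vector $\mathbf{h}=\mathbf{1}$ will do. Put $\mathbf{W}=\mathrm{diag}(\mathbf{h}^T\mathbf{A})$, $\mathbf{D}=\mathbf{AW}^{-1}$ and $\mathbf{z}=\mathbf{Wx}$. This preserves signs and supports, and the system becomes

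$$\mathbf{Dz}=\mathbf{b},\qquad \mathbf{z}\ge 0. \tag{1}$$

All solutions of (1) have the same sum, because $\mathbf{1}^T\mathbf{z}=\mathbf{h}^T\mathbf{Dz}=\mathbf{h}^T\mathbf{b}$. This is the only feature of the normalization that matters.

From now on, $\mathbf{D}$ is any real matrix with non-zero columns $\mathbf{d}_1,\dots,\mathbf{d}_k$, where $k\ge2$. Its one-sided coherence is

$$\rho=\rho(\mathbf{D})=\max_{i\ne j}|g_{ij}|,\qquad\text{where}\quad g_{ij}=\frac{\mathbf{d}_i^T\mathbf{d}_j}{\|\mathbf{d}_i\|_2^2}. \tag{2}$$

Note that $g_{ii}=1$. In [1] the number $s$ of non-zeros must satisfy $s<1/(2t_{\mathbf{D}})$, with $t_{\mathbf{D}}=\rho/(1+\rho)$. This is the same as $(2s-1)\rho<1$.

**Theorem 1** ([1, Theorem 2]): *Assume that all solutions of (1) have the same sum of entries. If $\bar{\mathbf{z}}$ is a solution with $s$ non-zeros and $(2s-1)\rho<1$, then $\bar{\mathbf{z}}$ is the only solution.*

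*Proof:* Let $\Gamma$ be the support of $\bar{\mathbf{z}}$ and $\mathbf{1}_\Gamma$ its indicator vector. Suppose that $\mathbf{z}$ is a different solution, and let $m=\bar z_i-z_i$ be the largest entry of $\bar{\mathbf{z}}-\mathbf{z}$. The two solutions have equal sums, so $m>0$ and hence $i\in\Gamma$. Put

$$\mathbf{y}=\mathbf{1}_\Gamma+\frac{\mathbf{z}-\bar{\mathbf{z}}}{m}. \tag{3}$$

Then $\mathbf{y}\ge0$, on $\Gamma$ by the choice of $m$ and off $\Gamma$ because $\mathbf{z}\ge 0$. Also $y_i=0$, $\mathbf{1}^T\mathbf{y}=s$ and $\mathbf{D}\mathbf{1}_\Gamma=\mathbf{Dy}$. Multiplying the last equation by $\mathbf{d}_i^T/\|\mathbf{d}_i\|_2^2$ gives

$$1-(s-1)\rho\;\le\;\sum_{j\in\Gamma}g_{ij}\;=\;\sum_{j\ne i}g_{ij}\,y_j\;\le\;s\rho, \tag{4}$$

which contradicts $(2s-1)\rho<1$. □

Two comments explain the proof and its sources.

- Equation (3) starts at $\mathbf{1}_\Gamma$ and moves in the direction $\mathbf{z}-\bar{\mathbf{z}}$ until a coordinate reaches zero. The sum of the active columns is thereby rewritten, with the same total weight, without $\mathbf{d}_i$. The original sum correlates strongly with $\mathbf{d}_i$, and the rewritten one cannot.
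- The ingredients have precedents. It is known that uniqueness depends only on the support [9, Lemma 3.1]. Moving until a coordinate vanishes is the ratio test of the simplex method. The two ends of (4) are familiar from the analysis of greedy pursuit [5], [11], where they compare two columns against one signal. What we add is the substitution (3), which lets those estimates compare two representations against one column.

## III. Uniqueness: An Extended Result

### A. An Exact Test

The substitution loses no information. If vectors other than $\mathbf{d}_i$ are allowed in the inner product, the resulting condition is necessary as well as sufficient. It is a variant of the known characterization by faces of polytopes [6], [12].

**Theorem 2:** *Assume that all solutions of (1) have the same sum of entries. A solution $\bar{\mathbf{z}}$ with support $\Gamma$ of size $s$ is unique if and only if, for each $i\in\Gamma$, some vector $\mathbf{u}_i$ satisfies*

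$$\sum_{j\in\Gamma}\mathbf{u}_i^T\mathbf{d}_j\;>\;s\cdot\max_{j\ne i}\mathbf{u}_i^T\mathbf{d}_j. \tag{5}$$

*Proof:* Given a second solution, construct $i$ and $\mathbf{y}$ as in (3). Then

$$\mathbf{u}_i^T\mathbf{D}\mathbf{1}_\Gamma=\mathbf{u}_i^T\mathbf{Dy}\le s\cdot\max_{j\ne i}\mathbf{u}_i^T\mathbf{d}_j$$

for every $\mathbf{u}_i$, so (5) fails.

Conversely, suppose that (5) has no solution $\mathbf{u}_i$ for some $i\in\Gamma$. A point outside a compact convex set is strictly separated from it by a hyperplane. Hence $\mathbf{D}\mathbf{1}_\Gamma/s$ lies in the convex hull of $\{\mathbf{d}_j: j\ne i\}$, and $\mathbf{D}\mathbf{1}_\Gamma=\mathbf{Dy}$ for some $\mathbf{y}\ge0$ with $y_i=0$. With $\epsilon=\min_{j\in\Gamma}\bar z_j$, the vector $\bar{\mathbf{z}}+\epsilon(\mathbf{y}-\mathbf{1}_\Gamma)$ solves (1) and differs from $\bar{\mathbf{z}}$ in entry $i$. □

### B. Preconditioning and Non-Negative Matrices

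**Corollary 1:** *In the setting of Theorem 2, either of the following conditions makes $\bar{\mathbf{z}}$ unique:*

- *(a) $(2s-1)\rho(\mathbf{PD})<1$ for some matrix $\mathbf{P}$ such that $\mathbf{PD}$ has no zero column;*
- *(b) $\mathbf{D}$ is non-negative and $s\,\rho(\mathbf{D})<1$.*

*Proof:* For (a), take $\mathbf{u}_i=\mathbf{P}^T\mathbf{P}\mathbf{d}_i/\|\mathbf{P}\mathbf{d}_i\|_2^2$. The left side of (5) is at least $1-(s-1)\rho(\mathbf{PD})$, and the right side is at most $s\rho(\mathbf{PD})$.

For (b), take $\mathbf{u}_i=\mathbf{d}_i/\|\mathbf{d}_i\|_2^2$. Every $g_{ij}$ is non-negative, so the left side is at least $1$. The right side is at most $s\rho(\mathbf{D})$. □

Part (a) contains the preconditioned form of the theorem in [1]. It does not require $\mathbf{P}$ to be invertible, so column means may be subtracted exactly, provided no column is constant. Part (b) raises the bound from $\frac12(1+1/\rho)$ to $1/\rho$ for non-negative matrices with $\rho<1$. For binary columns of equal weight, it is the classical overlap condition for superimposed codes [8].

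### C. Examples

*The argument does not rely on the null-space property.* Take

$$\mathbf{D}=\frac13\begin{pmatrix}1&0&3&0\\0&1&0&3\\2&2&0&0\end{pmatrix},\qquad \Gamma=\{1,2\}.$$

The columns sum to one, and the first two rows of $9\mathbf{D}^T\mathbf{D}$ are $(5,4,3,0)$ and $(4,5,0,3)$. With $\mathbf{u}_i=9\mathbf{d}_i$, condition (5) reads $9>8$ for both $i$. The inner product used in Section II therefore proves that every solution with support $\Gamma$ is unique. Yet the null vector $(3,-3,-1,1)^T$ has three quarters of its $\ell_1$-mass on $\Gamma$.

*The bound in Theorem 1 is sharp.* We use the standard simplex example (compare [3]). Let $\mathbf{v}$ have $s$ entries equal to $1$ followed by $s$ entries equal to $-1$, and put $\mathbf{D}=\mathbf{I}-\mathbf{v}\mathbf{v}^T/(2s)$. Since $\mathbf{D}^T\mathbf{D}=\mathbf{D}$, we have $\rho=1/(2s-1)$. The null space is spanned by $\mathbf{v}$, so all solutions of (1) have the same sum. The indicator vectors of the two halves each have $s$ non-zeros, and they have the same image.

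*The bound in Corollary 1(b) is sharp.* Let the columns of $\mathbf{D}$ be the indicator vectors of the $s$ horizontal and $s$ vertical lines of an $s\times s$ grid, divided by $s$. Then $\rho=1/s$, and the horizontal lines add up to the same vector as the vertical ones.

*The coherence must be one-sided.* Theorem 2.1 in the arXiv version of [10] states the uniqueness result with $\rho$ replaced by the usual coherence

$$\mu=\max_{i\ne j}\frac{|\mathbf{d}_i^T\mathbf{d}_j|}{\|\mathbf{d}_i\|_2\|\mathbf{d}_j\|_2}.$$

That strengthening fails as stated. The columns $(1,0)^T$, $(0,1)^T$ and $(\frac12,\frac12)^T$ have $\mu=1/\sqrt2$, which would allow $s=1$, but the third is the average of the first two. Rescaling the columns to unit length changes neither $\mu$ nor the failure of uniqueness.

## IV. Conclusions

The uniqueness theorem of [1] follows, at full strength, from the substitution (3) and the single line (4). The theory of Basis Pursuit and of concave penalties is not needed for it.

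By Theorem 2, any gap between the coherence bound and the true behavior of a given matrix comes from choosing $\mathbf{u}_i$ parallel to $\mathbf{d}_i$ and from bounding each inner product by its worst case. Which structured matrices admit better explicit choices of $\mathbf{u}_i$? Such choices would give stronger bounds with the same proof.

## References

[1] A.M. Bruckstein, M. Elad, and M. Zibulevsky, Sparse non-negative solution of a linear system of equations is unique, *International Symposium on Communications, Control and Signal Processing*, 2008.

[2] A.M. Bruckstein, M. Elad, and M. Zibulevsky, On the uniqueness of nonnegative sparse solutions to underdetermined systems of equations, *IEEE Trans. on Information Theory*, Vol. 54, pp. 4813–4820, 2008.

[3] T.T. Cai, L. Wang, and G. Xu, Stable recovery of sparse signals and an oracle inequality, *IEEE Trans. on Information Theory*, Vol. 56, pp. 3516–3522, 2010.

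[4] D.L. Donoho and M. Elad, Optimally sparse representation in general (nonorthogonal) dictionaries via $\ell^1$ minimization, *Proc. of the National Academy of Sciences*, Vol. 100, pp. 2197–2202, 2003.

[5] D.L. Donoho, M. Elad, and V.N. Temlyakov, Stable recovery of sparse overcomplete representations in the presence of noise, *IEEE Trans. on Information Theory*, Vol. 52, pp. 6–18, 2006.

[6] D.L. Donoho and J. Tanner, Sparse nonnegative solution of underdetermined linear equations by linear programming, *Proc. of the National Academy of Sciences*, Vol. 102, pp. 9446–9451, 2005.

[7] R. Gribonval and M. Nielsen, Sparse representations in unions of bases, *IEEE Trans. on Information Theory*, Vol. 49, pp. 3320–3325, 2003.

[8] W.H. Kautz and R.C. Singleton, Nonrandom binary superimposed codes, *IEEE Trans. on Information Theory*, Vol. 10, pp. 363–377, 1964.

[9] M.A. Khajehnejad, A.G. Dimakis, W. Xu, and B. Hassibi, Sparse recovery of positive signals with minimal expansion, arXiv:0902.4045, 2009.

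[10] K.N. Ramamurthy, J.J. Thiagarajan, and A. Spanias, Recovering non-negative and combined sparse representations, arXiv:1303.4694, 2013.

[11] L. Stanković, D. Mandic, M. Daković, and I. Kisil, An intuitive derivation of the coherence index relation in compressive sensing, arXiv:1903.11136, 2019.

[12] M. Wang, W. Xu, and A. Tang, A unique "nonnegative" solution to an underdetermined system: from vectors to matrices, arXiv:1003.4778, 2010.
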